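\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\dir}{\mathrm{Dir}}

\title{\bf A short proof that Bayes estimators outperform the MLE
on most of the multinomial parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a theorem of Bhattacharya and Oliver: in a multinomial
model with $k$ cells, the Bayes estimator for a sufficiently weak symmetric
Dirichlet prior has smaller squared error risk than the MLE on more than a
proportion $1-k2^{1-k}$ of the parameter space. We replace the geometry of a
sphere meeting a simplex, on which their proof rests, by the inequality
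$\sum_i\theta_i^2\le\max_i\theta_i$. The shorter argument places no restriction
on the prior weight or the sample size. It therefore also gives an exponential
bound for the priors $\dir(C/k,\dotsc,C/k)$ with $C>2$, which they studied by
simulation.
\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of
\citet[Theorem 3.3]{bo2019}, which compares the maximum likelihood estimator
(MLE) of $k$ multinomial probabilities with the Bayes estimator for a symmetric
Dirichlet prior. The proof also explains the constant in that theorem. Its
hypothesis ensures that the MLE can match the Bayes estimator only when one cell
holds more than half of the population. For each of the $k$ cells, this happens
on a copy of the parameter space scaled by one half, whose relative volume is
$2^{1-k}$.

The mean squared errors of these estimators were compared earlier by
\citet{cb2011}, with a view to choosing the total mass of the prior.
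\citet{bo2019} describe the region favoring the Bayes estimator as the
intersection of a ball with the simplex. To bound its volume, they compare the
radius with the distances from the center to the faces, find the points where
the sphere meets the edges, and cut off the corners of the simplex at those
points. They then argue by convexity that the remaining polytope lies in the
ball, compute the edge length of the corners, and bound that length as a function
of the radius. The construction requires the sphere to reach the edges. Their
study is continued in the dissertation of \citet{oliver2020}, of which we have
seen only the abstract. We know of no other proof, and our comparisons refer to
the 2019 article.

We keep from that article the risk calculation and the idea of covering the
exceptional region by $k$ scaled copies of the simplex. The change is to use
larger copies, for which the covering follows from
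$\sum_i\theta_i^2\le\max_i\theta_i$ and the scale factor can be read off. None
of the geometric computations above is then needed, nor is the convexity
argument. The two facts we use are well known. The inequality, together with
sharper forms, is familiar in population genetics, where it bounds homozygosity
by the largest allele frequency \citep{rj2008,ar2018}. The volume bound
\eqref{eq:corners} below is the first term of the formula of \citet{fisher1929}
for the tail of the largest coordinate of a uniform point in the simplex. Both
are proved here; our contribution is only their use in this problem.

Section \ref{sec:mult} computes the risks. Sections \ref{sub:volume} and
\ref{sub:theorem} prove the theorem. Section \ref{sub:further}, which the proof
does not need, recovers the finer bound of \citet{bo2019} and treats priors
outside the range of their theorem. Section \ref{sec:final} closes with two
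remarks.

\section{The multinomial model and the two risks}\label{sec:mult}

Let $k\ge2$ and $n\ge1$, and let $(n_1,\dotsc,n_k)$ be the cell counts of $n$
independent observations with cell probabilities in the simplex
\[
E_k=\Big\{\bb\theta=(\theta_1,\dotsc,\theta_k):\ \theta_i\ge0\ \forall i,\
\sum_i\theta_i=1\Big\}.
\]
Take the prior $\dir(c,\dotsc,c)$, where $c=C_{k,n}>0$ may depend on $k$ and
$n$. The MLE $\bb{\hat\theta}$ and the Bayes estimator $\bb d_B$ (the posterior
mean) have coordinates
\[
\hat\theta_i=\frac{n_i}{n},\qquad d_{Bi}=\frac{n_i+c}{n+kc}.
\]
The risk of an estimator $\bb d$ is
$R(\bb d,\bb\theta)=\mathbb E_{\bb\theta}|\bb d-\bb\theta|^2$, where $|\cdot|$
is the Euclidean norm.

The count $n_i$ has mean $n\theta_i$ and variance $n\theta_i(1-\theta_i)$. Thus
$\hat\theta_i$ is unbiased and $d_{Bi}$ has bias $c(1-k\theta_i)/(n+kc)$. Summing
variances and squared biases gives
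\[
R(\bb{\hat\theta},\bb\theta)=\frac{1-|\bb\theta|^2}{n},\qquad
R(\bb d_B,\bb\theta)
=\frac{n(1-|\bb\theta|^2)+kc^2(k|\bb\theta|^2-1)}{(n+kc)^2},
\]
so that
\[
R(\bb{\hat\theta},\bb\theta)-R(\bb d_B,\bb\theta)
=\frac{kc}{n(n+kc)^2}
\Big[(2n+kc)(1-|\bb\theta|^2)-nc(k|\bb\theta|^2-1)\Big].
\]
Hence the Bayes estimator has strictly smaller risk exactly when
\begin{equation}
|\bb\theta|^2<\rho,\qquad\text{where }\
\rho=\frac{2n+(n+k)c}{2n+k(n+1)c}\in(0,1).
\label{eq:rho}
\end{equation}

\section{The region favoring the Bayes estimator: volume bounds}
\label{sec:volume}

Let $\mu$ be $(k-1)$-dimensional volume on $E_k$, normalized so that
$\mu(E_k)=1$. By \eqref{eq:rho}, the proportion of the parameter space on which
the Bayes estimator has strictly smaller risk than the MLE is
\[
P=1-\mu\{|\bb\theta|^2\ge\rho\}.
\]

\subsection{A bound from the largest coordinate}\label{sub:volume}

\begin{lemma}\label{lem:tail}
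For every $k\ge2$ and $\rho\in(0,1)$,
\[
\mu\{|\bb\theta|^2\ge\rho\}\le k(1-\rho)^{k-1}.
\]
\end{lemma}

\begin{proof}
For $\bb\theta\in E_k$, write $m=\max_i\theta_i$. Then
\begin{equation}
|\bb\theta|^2=\sum_i\theta_i^2\le m\sum_i\theta_i=m.
\label{eq:max}
\end{equation}
For $0<t<1$, the corner $\{\bb\theta\in E_k:\theta_i\ge t\}$ equals
$t\bb e_i+(1-t)E_k$, where $\bb e_i$ is the $i$-th unit vector. Its measure is
therefore $(1-t)^{k-1}$, and summing over $i$ gives
\begin{equation}
\mu\{m\ge t\}\le k(1-t)^{k-1}.
\label{eq:corners}
\end{equation}
The lemma follows from \eqref{eq:max} and \eqref{eq:corners} with $t=\rho$.
\end{proof}

\subsection{Applying the bound to the Bayes estimator}\label{sub:theorem}

The second assertion below is Theorem 3.3 of \citet{bo2019}.

\begin{theorem}\label{thm:main}
Under the prior $\dir(c,\dotsc,c)$, for all $k\ge2$, $n\ge1$ and $c>0$,
\begin{equation}
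P\ge1-k\left(\frac{n(k-1)c}{2n+k(n+1)c}\right)^{k-1}.
\label{eq:general}
\end{equation}
In particular, if $n\ge k\ge3$ and
\begin{equation}
c<\frac{2n}{n(k-2)-k},
\label{eq:hyp}
\end{equation}
where the right side is read as $+\infty$ when $n=k=3$, then
\[
P>1-k\left(\frac14\right)^{\frac{k-1}{2}}.
\]
\end{theorem}

\begin{proof}
The fraction in \eqref{eq:general} is $1-\rho$, so \eqref{eq:general} is
Lemma \ref{lem:tail}. This fraction is less than $1/2$ exactly when
$c\,[n(k-2)-k]<2n$, which for $n\ge k\ge3$ is \eqref{eq:hyp}.
\end{proof}

\subsection{A finer bound, and other priors}\label{sub:further}

\citet[Lemma 3.2 and (3.10)]{bo2019} also give a finer bound depending on
$\rho$, which follows from the same two inequalities. Let $k\ge3$ and
$1/2\le\rho<1$, and put $t=(1+\sqrt{2\rho-1})/2$. If $|\bb\theta|^2\ge\rho$,
then $m\ge1/2$ by \eqref{eq:max}. The remaining coordinates are nonnegative with
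sum $1-m$, so
\[
\rho\le|\bb\theta|^2\le m^2+(1-m)^2=\frac{1+(2m-1)^2}{2}.
\]
Thus $m\ge t$, and \eqref{eq:corners} gives
\[
P\ge1-k(1-t)^{k-1}
=1-k\left(\frac{\rho-\sqrt{2\rho-1}}{2}\right)^{\frac{k-1}{2}}.
\]
The inequality is in fact strict. The point
$\big(t,\frac{1-t}{2},\frac{1-t}{2},0,\dotsc,0\big)$ has squared norm
$\rho-(1-t)^2/2$, so by continuity $|\bb\theta|^2<\rho$ on a subset of positive
measure of the corner $\{\theta_1\ge t\}$.

Unlike this bound, \eqref{eq:general} remains available when $\rho<1/2$.

\begin{example}
Fix the total mass $C>0$ of the prior and take $c=C/k$, as in the finite
approximations to the Dirichlet process of \citet{ferguson1973}. For $C>2$,
condition \eqref{eq:hyp} fails when $k$ and $n$ are large.
\citet[Section 3.6.2]{bo2019} observed in simulations that $P$ nevertheless
approaches 1, and noted that a volume bound was lacking. Here
\[
1-\rho=\frac{k-1}{k}\cdot\frac{nC}{2n+(n+1)C}<\frac{C}{C+2},
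\]
so Theorem \ref{thm:main} gives
\[
P>1-k\left(\frac{C}{C+2}\right)^{k-1}\qquad(k\ge2,\ n\ge1).
\]
For every fixed $C$, therefore, $P\to1$ exponentially fast in $k$, uniformly in
the sample size.
\end{example}

\section{Final remarks}\label{sec:final}

The corners $\{\theta_i\ge1/2\}$ overlap only in null sets, so $1-k2^{1-k}$ is
exactly the proportion of the simplex on which no cell has a majority. This is
the classical probability that the $k$ pieces of a randomly broken stick form a
polygon \citep{dg2006}. The proof shows why that number appears here: under
\eqref{eq:hyp}, every such $\bb\theta$ satisfies
$|\bb\theta|^2\le m\le1/2<\rho$, and so favors the Bayes estimator.

Although \eqref{eq:general} holds for every $c>0$, it is not always informative.
For the uniform prior $c=1$ and $n\ge k$, we have $1-\rho\ge(k-1)/(k+3)$ and
hence $k(1-\rho)^{k-1}\ge ke^{-4}$. For large $k$ that prior lies outside the
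reach of this bound, as it does of the original theorem.

\end{document}
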